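\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\vm}{\boldsymbol{\mu}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\ms}{\mathbf{\Sigma}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\sign}{sign}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{A Short Proof of the Oracle Property\\ of the Adaptive LASSO-Penalized BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya and McNicholas state that their adaptive LASSO-penalized BIC (ALPBIC) for Gaussian mixtures has a consistent, sparse and asymptotically normal local maximizer. We give a short, self-contained proof. Consistency and normality follow from completing one square, and sparsity follows from the jump of the BIC term and Markov's inequality. For the criterion as they define it, all four parts of their theorem hold in every fixed dimension when the information is nonsingular. The same proof allows a growing number of zero effects. In its widest reading, however, the printed theorem is false. We state the restrictions that we impose and show by example that they cannot simply be dropped.
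\end{abstract}

\section{Introduction}

In model-based clustering, independent $p$-dimensional observations $\vx_1,\ldots,\vx_n$ are commonly described by a Gaussian mixture $f(\vx\mid\vt)=\sum_{g=1}^G\pi_g\phi(\vx\mid\vm_g,\ms_g)$, with log-likelihood $l(\vt)=\sum_i\log f(\vx_i\mid\vt)$. Competing mixtures are often compared through the BIC \citep{schwarz}. With large $p$ in mind, \citet{bm} combined the BIC with the adaptive LASSO \citep{zou} to obtain the ALPBIC. Their theorem makes four assertions: (a) some local maximizer lies within $\cO((\log n/n)^{1/2})$ of the true parameter; (b) setting small estimates of zero effects to zero raises the criterion; (c) the maximizer is sparse and asymptotically normal; and (d) $G$ may be replaced by a consistent estimate.

Their proof, the only one that we know, follows the scheme of \citet{fanli}, which \citet{khalili} and \citet{stadler} carried over to mixtures of regressions. It expands the criterion on a sphere in the full parameter space, expands the scores of the zero effects, and compares the orders of the resulting terms. Parts c and d are referred to \citet{khalili}; in this scheme, normality needs a further expansion, of the stationarity equations.

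Our proof uses one Taylor expansion, in a fixed number of variables. It needs no bound on the scores of the zero effects and no stationarity equations. The ideas that it combines are known. \citet[Proposition~2.3]{nikolova} showed for least squares that, under an $\ell_0$ penalty, an optimum on a given support is a local optimum in the whole space. \citet{fanlv} construct their estimator on the true support first. \citet{hjort} obtain consistency and normality together by comparison with a quadratic. Bounding a likelihood through a grid comes from \citet{barron} and \citet{chatterjee}. The count of supports, and the resulting threshold $p\approx\sqrt n$ for the BIC, appear in \citet{chen} for linear regression.

The printed statement needs some repair before it can be proved. Section~\ref{se:asymp} lists the differences between that statement and ours, and Section~\ref{se:ex} gives the counterexamples. The whole proof consists of the lemma in Section~\ref{se:method} and Appendix~\ref{app:proof}.

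\section{Methodology}\label{se:method}

Let $\vt=(\theta_j)$ be the vector of free parameters. Every entry of every $\vm_g$ is a coordinate of $\vt$, and the $\pi_g>0$ and positive-definite $\ms_g$ are smooth functions of the other coordinates. Writing $A$ for the ALPBIC and collecting its terms by coordinate gives
\begin{equation}\label{eq:A}
A(\vt)=2l(\vt)-\sum_{j:\,\theta_j\neq0}c_j(\vt),
\end{equation}
where the cost of a non-zero coordinate is
\begin{equation}\label{eq:cost}
c_j(\vt)=\log n+\frac{2n\lambda_n}{G}\,w_j\left[|\theta_j|+\frac{v_j(\vt)}{|\theta_j|}-\sign(\theta_j)\right].
\end{equation}
Here $\lambda_n\geq0$ is the tuning parameter. If $\theta_j$ is an entry of $\vm_g$, then $w_j=|\tilde\theta_j|^{-\gamma}$ for a consistent preliminary estimate $\tilde\theta_j\neq0$ and some $\gamma\in[0,1]$, and $v_j$ is the corresponding diagonal entry of $I(\vm_g)^{-1}$. For the other coordinates, put $w_j=0$ and $v_j=1$. \citet{bm} define $I(\vm_g)$ as the \emph{unit} information, that of one observation. We also allow the \emph{total} information, which is $n$ times larger. Either way, the $v_j$ are positive and continuous wherever the $I(\vm_g)$ are positive-definite.

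The term $\log n$ makes $A$ jump when a coordinate leaves zero. This has the following consequence in any dimension, for $n\geq2$.

\begin{lemma}
Let the $I(\vm_g)$ be positive-definite at $\vt^*$. Then $A(\vt)<A(\vt^*)$ for every $\vt$ near $\vt^*$ whose support is larger. Hence, if $\vt^*$ is a local maximizer of $A$ among vectors with the same support, it is a local maximizer in the whole space.
\end{lemma}

\begin{proof}
The function $2l-\sum_{j:\,\theta_j^*\neq0}c_j$ is continuous at $\vt^*$, so nearby it is less than $A(\vt^*)+\log n$. Each additional non-zero coordinate is then small enough that $v_j/|\theta_j|\geq1$, and so costs at least $\log n$.
\end{proof}

\section{Asymptotic Properties}\label{se:asymp}

Split $\vt=(\vt_1,\vt_2)$ so that the true value is $\vt_0=(\vt_{01},\vz)$, where $\vt_{01}\in\mathbb{R}^s$ has no zero entry. We keep $\vt_{01}$ fixed, as the limit law in Part~c presupposes. The dimension $m$ of $\vt_2$ may grow with $n$. When the zero effects are means, as in the original proof, $m\leq Gp$, so the assumption $p=\cO(n^\kappa)$ gives $m=\cO(n^\kappa)$.

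Let $k(\vt)$ count the non-zero entries of $\vt_2$. Fix any $C\geq1$ and put
\[
r_n=C(\log n/n)^{1/2},\quad B=\{\vt:\|\vt-\vt_0\|_\infty\leq r_n\},\quad B_0=\{\vt\in B:\vt_2=\vz\}.
\]
We assume that, for large $n$, the box $B$ is interior to the parameter space and the following hold.
\begin{enumerate}[(i)]
\item The $I(\vm_g)$ are positive-definite on $B$. The unit information $\mJ_n$ at $\vt_{01}$ in the reduced model $\vt_2=\vz$ tends to a positive-definite matrix $\mJ$.
\item There are functions $M_n$, with $\sup_n\mathrm{E}M_n(\vx_1)^3<\infty$, that bound the absolute values of the partial derivatives of $\log f$ in $\vt_1$ of orders one to three on $B_0$. Also, $\partial^2\log f/\partial\theta_j^2\geq-M_n$ on $B$ for all $j$.
\item Uniformly in $j\leq s$ and $\vt\in B$, we have $v_j(\vt_0)=\cO(1)$ and $|v_j(\vt)-v_j(\vt_0)|=\{1+k(\vt)\}\,\cO(r_n)$.
\end{enumerate}

\begin{theorem}
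Let $G$ be known, let $m=\cO(n^\kappa)$ with $\kappa\geq0$, and assume \textup{(i)--(iii)} and
\begin{equation}\label{eq:tuning}
\frac{n^{(2\kappa+1)/2}\lambda_n}{(\log n)^{1/2}}\longrightarrow0,\qquad
\frac{n^{(\gamma+2\kappa+1)/2}\lambda_n}{(\log n)^{1/2}}=\cO(1).
\end{equation}
Let $\hat\vt$ maximize $A$ over $B_0$.

\medskip\noindent\textup{\textbf{Part a.}} With probability tending to $1$, $\hat\vt$ is a local maximizer of $A$ in the whole parameter space. Moreover, $\|\hat\vt-\vt_0\|=o_P((\log n/n)^{1/2})$.

\medskip\noindent\textup{\textbf{Part b.}} With probability tending to $1$,
\begin{equation}\label{eq:b}
A(\hat\vt_1,\bt)-A(\hat\vt_1,\vz)<0
\end{equation}
for all sufficiently small $\bt\neq\vz$. Suppose also that $m=\cO(n^\alpha)$ for some $0\leq\alpha<1/2$, and that
\begin{equation}\label{eq:sign}
\min_{j>s}\inf_Bv_j\geq r_n\qquad\text{or}\qquad n\lambda_n\max_{j>s}w_j=o_P(\log n).
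\end{equation}
Then, with probability tending to $1$, \eqref{eq:b} holds whenever $0<\|\bt\|_\infty\leq r_n$; in fact, $A(\vt)<A(\hat\vt)$ for every $\vt\in B$ with $\vt_2\neq\vz$.

\medskip\noindent\textup{\textbf{Part c.}} We have $\hat\vt_2=\vz$. If $\gamma+\kappa>0$, then for every $\vb_n=\cO_P(1)$,
\[
\sqrt n\left[\mJ_n(\hat\vt_1-\vt_{01})+\lambda_n\vb_n\right]\overset{d}{\longrightarrow}\mathcal{N}(\vz,\mJ).
\]

\medskip\noindent\textup{\textbf{Part d.}} Parts a--c remain true when $G$ is replaced by an estimate $\tilde G$ with $\mathrm{P}(\tilde G=G)\to1$.
\end{theorem}

Suppose that $p$ is fixed, the information at $\vt_0$ is nonsingular, and the criterion uses the unit information, as originally defined. Then (i)--(iii) and the extra conditions of Part~b are automatic (Appendix~\ref{app:reg}). For adaptive weights, $\gamma>0$, all four parts therefore hold under the original tuning conditions \eqref{eq:tuning} alone. In general, the theorem compares with the printed one as follows.

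\emph{Regularity.} The printed conditions (i) and (ii) do not say how their bounds depend on $n$. Ours are uniform in $n$ and involve a third derivative, which is an additional requirement only when $p$ grows. The printed condition (iii) says that $v_j=\cO(n^{-1/2})$ for the means, a bound that implies our (iii). That bound fails for the unit information, since then $v_j(\vt_0)\geq1/(\mJ_n)_{jj}$ for each non-zero mean. This is why we treat both normalizations.

\emph{Part b.} The printed strict inequality cannot hold at an estimate with $\hat\vt_2=\vz$, where the difference is zero. We therefore let the second argument vary, as \citet[Lemma~1]{fanli} do. At the printed radius, the inequality can fail if \eqref{eq:sign} is dropped or if $m\asymp n^\alpha$ with $\alpha>1/2$. We do not settle the boundary case $\alpha=1/2$.

\emph{Part c.} The printed centring has $\sum_g\pi_g\sum_jw_{gj}\sign(\mu_{0gj})$, summed over the non-zero means, in place of $\vb_n$. It is covered whether this scalar is added to every coordinate or its terms are read as a vector. We exclude only $\gamma=\kappa=0$, the ordinary LASSO in bounded dimension. \citet{bm} also set the LASSO aside in their discussion, and Section~\ref{se:exc} shows that the printed centring fails there.

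\section{Counterexamples}\label{se:ex}

\subsection{Overview}
Each example has $G=1$ and a known covariance matrix, so $\vt=\vm$, the preliminary estimate is $\bar\vx$, and $2l(\vm)=-n(\vm-\bar\vx)'\ms^{-1}(\vm-\bar\vx)$ up to a constant. Each satisfies \eqref{eq:tuning} and, for every $n$, the printed conditions (i) and (ii). Unless we say otherwise, we use the total information, so $v_j=\Sigma_{jj}/n$ and the printed condition (iii) holds too. Write $h=(\log n/n)^{1/2}$.

\subsection{Part a}
The stated rate fails if the number of non-zero parameters grows polynomially. Take $p=\lceil n^\kappa\rceil$ with $\kappa>0$, $\vm_0=(1,\ldots,1)$, $\ms=\mathbf{I}$ and $\lambda_n=0$. A local maximizer at distance less than $1$ from $\vm_0$ has full support, and so equals $\bar\vx$. But $n\|\bar\vx-\vm_0\|^2\sim\chi^2_p$, so $\|\bar\vx-\vm_0\|/h\to\infty$ in probability.

\subsection{Part b}
First, without \eqref{eq:sign} the sign term can reward a false effect. Take $\vm_0=(1,0)$, $\ms=\mathbf{I}$, $\gamma=1$, $\kappa=0$ and $\lambda_n=1/n$. With $Z=\sqrt n\,\bar x_2$ and $u>0$,
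\[
A(\mu_1,u/\sqrt n)-A(\mu_1,0)=\left\{2uZ-u^2-\frac{2(u+1/u)}{|Z|}\right\}+\frac{2\sqrt n}{|Z|}-\log n.
\]
The expression in braces has a maximizer $u^*>0$ that depends only on $Z\sim\mathcal{N}(0,1)$. The criterion separates over the coordinates, so with $\hat\mu_1$ from Part~a, the point $(\hat\mu_1,u^*/\sqrt n)$ is a $\sqrt n$-consistent local maximizer. At this point the difference tends to $+\infty$ in probability.

Second, there can be too many zero effects. Take $p=\lceil n^\kappa\rceil$ with $\kappa>1/2$, $\vm_0=(1,0,\ldots,0)$, $\ms=\mathbf{I}/4$ and $\lambda_n=0$. The variables $Z_j=2\sqrt n\,\bar x_j$, $j\geq2$, are independent and standard normal. Each lies in $(\sqrt{\log n},2\sqrt{\log n}\,]$ with probability of order $(n\log n)^{-1/2}$, so with probability tending to $1$ some $Z_j$ does. By the lemma, the vector with entries $\bar x_1$ and $\bar x_j\in(0,h]$, and zeros elsewhere, is a local maximizer. Setting its $j$th entry to zero lowers $A$ by $Z_j^2-\log n>0$.

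Third, the inequality need not hold at \emph{every} local maximizer within $\cO(h)$ of $\vm_0$, even with the unit information. Use that normalization, and take $\vm_0=(1,0)$, unit variances, correlation $\varrho=(11/12)^{1/2}$, $\gamma=1$, $\kappa=0$ and $\lambda_n=h^3/(8\sqrt n)$. Put $Z=\sqrt n\,\bar x_2$. On the event $1\leq|Z|\leq2$, which has fixed positive probability,
\[
\frac{A(1+hy_1,hy_2)-A(1,0)}{\log n}=-12(y_1-\varrho y_2)^2-y_2^2-1-\frac1{4y_2|Z|}+o_P(1),
\]
uniformly on compact subsets of $\{y_2>0\}$. For $y_2=0$, the ratio is $-12y_1^2+o_P(1)$. The displayed main term is strictly concave, with its maximum at $y_2=(8|Z|)^{-1/3}\leq1/2$ and $y_1=\varrho y_2$. So $A$ has a local maximizer within $o_P(h)$ of the corresponding point. Setting its second entry to zero lowers $A$ by $\{8y_2^2-1+o_P(1)\}\log n$, and $8y_2^2\geq2^{1/3}>1$.

\subsection{Part c}\label{se:exc}
Take $\gamma=\kappa=0$, $\vm_0=(1,-1)$, $\ms=\mathbf{I}$ and $\lambda_n=n^{-1/2}$. The printed centring is zero. A consistent local maximizer satisfies $\hat\mu_j=\bar x_j-\lambda_n\sign(\mu_{0j})+\cO_P(\lambda_n/n)$, so the limit of $\sqrt n(\hat\vm-\vm_0)$ has mean $(-1,1)$. The correct centring is given at the end of Appendix~\ref{app:proof}.

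\section{Summary}

Under the tuning conditions, the adaptive penalty on the true effects varies by $o_P(\log n)$ near $\vt_0$, while the BIC term charges $\log n$ for each false effect. These two facts drive the proof. In particular, sparsity comes from the BIC term, as it must, since \eqref{eq:tuning} allows $\lambda_n=0$.

The proof also shows how to remove both restrictions in Part~b by changing the criterion. If the sign term is deleted from \eqref{eq:cost} and $\log n$ is replaced by $(1+2\kappa)\log n$, in the spirit of \citet{chen}, then the argument of Appendix~\ref{app:proof} applies for every $\kappa$, with any $a\in(\kappa,\kappa+1/2)$.

\appendix
\section{Verification of the Regularity Conditions}\label{app:reg}

This appendix shows when the hypotheses hold. Put $q_g=\log\{\pi_g\phi(\vx\mid\vm_g,\ms_g)\}$ and $z_g=e^{q_g}/f\in[0,1]$, and write $\partial_j$ for $\partial/\partial\theta_j$. Then
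\begin{equation}\label{eq:deriv}
\partial_j\log f=\sum_gz_g\,\partial_jq_g,\qquad\partial_jz_g=z_g(\partial_jq_g-\partial_j\log f).
\end{equation}

\emph{Fixed dimension.} Each derivative of $q_g$ is a polynomial in $\vx$ with locally bounded coefficients. By \eqref{eq:deriv} and induction, each derivative of $\log f$ is bounded by a polynomial in $\|\vx\|$, locally uniformly in $\vt$. Since $f$ has locally uniform Gaussian tails, (ii) holds and we may differentiate under the integral sign. So the usual score and information identities hold, and the information is smooth in $\vt$. If it is nonsingular at $\vt_0$, then so are its principal submatrices, and the unit-information $v_j$ are positive and Lipschitz near $\vt_0$. This gives (i) and (iii) for both normalizations, and the first alternative in \eqref{eq:sign} for the unit information.

\emph{Growing dimension.} Differentiating once more gives the identity of \citet{louis},
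\[
\partial_j^2\log f=\sum_gz_g\,\partial_j^2q_g+\sum_gz_g(\partial_jq_g-\partial_j\log f)^2\geq\min_g\partial_j^2q_g.
\]
Suppose the diagonal entries of the $\ms_g^{-1}$ are at most a constant $K$ on $B$. Then $\partial_j^2\log f\geq-K$ for every mean, whatever $p$ is. Taking expectations bounds the diagonal of the unit information $I(\vm_g)$ by $K$. For that normalization, $v_j\geq1/K$ and \eqref{eq:sign} holds.

For example, append to a fixed mixture as above $d=\cO(n^\kappa)$ noise variables, with $\kappa<1$. In component $g$, let them be $\mathcal{N}(\bt_g,\mathbf{I}_d)$ and independent of the other variables, with true value $\bt_g=\vz$. The reduced log-likelihood changes only by a constant, so $\mJ_n=\mJ$, and (ii) follows from the last display. If $d>G$, rotate the noise so that all the $\bt_g$ lie in its first $G$ coordinates. The remaining coordinates contribute a separate positive-definite block to $I(\vm_g)$, as does all of the noise at $\vt_0$. Thus $v_j$, $j\leq s$, can be computed with $d\leq G$, at a parameter within $\cO(\{1+k(\vt)\}^{1/2}r_n)=o(1)$ of the true one. The fixed-dimensional argument now gives (i) and (iii).

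\section{Proof of the Theorem}\label{app:proof}

Put $\eta_n=n\lambda_nr_n$. By \eqref{eq:tuning}, $\eta_n=o(\log n)$ and $\eta_n=\cO(n^{-\kappa-\gamma/2}\log n)$, so $\eta_n\to0$ if $\gamma+\kappa>0$. Put $\bar M=n^{-1}\sum_iM_n(\vx_i)=\cO_P(1)$.

For $j\leq s$ and large $n$, the coordinate $\theta_j$ keeps its sign and stays away from zero on $B$, and $w_j=\cO_P(1)$. By (iii), the bracket in \eqref{eq:cost} differs from its value at $\vt_0$ by $\{1+k(\vt)\}\cO(r_n)$. Hence, uniformly on $B$,
\begin{equation}\label{eq:key}
A(\vt)-A(\vt_0)=2\{l(\vt)-l(\vt_0)\}-\sum_{j>s:\,\theta_j\neq0}c_j(\vt)+\{1+k(\vt)\}\,\cO_P(\eta_n).
\end{equation}
Also, $A$ is continuous on the compact set $B_0$, so $\hat\vt$ exists and can be chosen measurably.

\paragraph{Parts a and c.}
On $B_0$, put $\vu=\sqrt n(\vt_1-\vt_{01})$, which ranges over $\|\vu\|_\infty\leq C\sqrt{\log n}$. By (i), (ii) and Lyapunov's central limit theorem,
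\[
\mZ_n=n^{-1/2}\,\partial l(\vt_0)/\partial\vt_1\overset{d}{\longrightarrow}\mathcal{N}(\vz,\mJ).
\]
By Chebyshev's inequality, the Hessian of $l/n$ in $\vt_1$ at $\vt_0$ is $-\mJ_n+\cO_P(n^{-1/2})$. The third derivatives of $l/n$ are at most $\bar M$ in absolute value. Taylor's theorem therefore gives, uniformly on $B_0$,
\[
2\{l(\vt)-l(\vt_0)\}=2\vu'\mZ_n-\vu'\mJ_n\vu+\cO_P\big(n^{-1/2}(\log n)^{3/2}\big).
\]
Insert this in \eqref{eq:key} and complete the square. With $\vu^*=\mJ_n^{-1}\mZ_n$,
\[
A(\vt)-A(\vt_0)=\mZ_n'\vu^*-(\vu-\vu^*)'\mJ_n(\vu-\vu^*)+R(\vu),
\]
where $\sup|R|=\cO_P(\eta_n)+o_P(1)$. Since $\vu^*=\cO_P(1)$, it lies in the range of $\vu$ with probability tending to $1$. The maximizer $\hat\vu$ then does at least as well as $\vu^*$, so
\begin{equation}\label{eq:near}
(\hat\vu-\vu^*)'\mJ_n(\hat\vu-\vu^*)\leq2\sup|R|.
\end{equation}
Because $\eta_n=o(\log n)$, we obtain $\hat\vu=o_P(\sqrt{\log n})$. This is the stated rate, and it places $\hat\vu$ in the interior of its range with probability tending to $1$. The lemma now gives Part~a and the first assertion of Part~b.

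By construction, $\hat\vt_2=\vz$. If $\gamma+\kappa>0$, then $\eta_n\to0$, so \eqref{eq:near} gives $\mJ_n\hat\vu=\mZ_n+o_P(1)$. Also, $\sqrt n\lambda_n=\eta_n/(C\sqrt{\log n})\to0$. This proves Part~c.

\paragraph{Part b.}
Let $N=\lceil\sqrt n\,r_n\rceil=\cO(\sqrt{\log n})$. Form the grid in $B$ whose $j$th coordinate takes the values $\theta_{0j}+ir_n/N$, $i=-N,\ldots,N$. Its spacing is at most $n^{-1/2}$.

Let $\psi$ be $l$ as a function of one coordinate between adjacent grid values $y_0<y_1$. By (ii), $\psi(y)+\frac12n\bar M(y-y_0)(y-y_1)$ is convex, so it is largest at an endpoint, and
\[
\psi(y)\leq\max\{\psi(y_0),\psi(y_1)\}+\bar M/8.
\]
Given $\vt\in B$ with $k(\vt)=k$, move each of its $s+k$ non-zero coordinates in turn to the better adjacent grid value. We reach a grid point $\vt^*$ with
\begin{equation}\label{eq:round}
k(\vt^*)\leq k,\qquad l(\vt)\leq l(\vt^*)+(s+k)\bar M/8.
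\end{equation}

Fix $a\in(\alpha,1/2)$. A likelihood ratio has mean one, so Markov's inequality gives $\mathrm{P}\{l(\vt^*)-l(\vt_0)>ak\log n\}\leq n^{-ak}$ for each fixed grid point. At most $(2N+1)^s(1+2Nm)^k$ grid points have $k(\vt^*)\leq k$. The probability that this event occurs for some such point and some $k\geq1$ is therefore at most
\[
(2N+1)^s\sum_{k\geq1}\left\{(1+2Nm)\,n^{-a}\right\}^k\longrightarrow0.
\]

Finally, for $j>s$ the bracket in \eqref{eq:cost} is at least $v_j/r_n-1$ on $B$. Either alternative in \eqref{eq:sign} thus gives $c_j\geq\log n-o_P(\log n)$, uniformly in $j$ and $\vt$. Combining these bounds with \eqref{eq:key} and \eqref{eq:round}, we find that, with probability tending to $1$,
\[
A(\vt)-A(\vt_0)\leq k(\vt)\,\{2a-1+o_P(1)\}\log n<0
\]
simultaneously for all $\vt\in B$ with $k(\vt)\geq1$. Since $A(\vt_0)\leq A(\hat\vt)=A(\hat\vt_1,\vz)$, Part~b follows.

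\paragraph{Part d.}
On the event $\tilde G=G$, the criterion and $\hat\vt$ are those just studied. The complementary event has probability tending to zero, so it affects none of the conclusions. \qed

\paragraph{Remark.}
For $\gamma=\kappa=0$ and the total information, Part~c holds when $\vb_n$ has entries $w_j\sign(\theta_{0j})/G$. Indeed, $v_j=\cO(1/n)$ for the means, so on $B_0$ the sum $\sum_{j\leq s}c_j$ equals a constant plus $2\sqrt n\lambda_n\vb_n'\vu+o_P(1)$. The derivation of \eqref{eq:near} then applies with $\sup|R|=o_P(1)$ and with $\mZ_n$ replaced by $\mZ_n-\sqrt n\lambda_n\vb_n$, which is $o_P(\sqrt{\log n})$.

\end{document}
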